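# A Superpolynomial Speed-Up for Graphical Proofs of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shachter [1991] showed that two operations on undirected graphs derive the same conditional independence statements as the graphoid axioms without intersection. This paper asks how much shorter graphical proofs can be made. Two further operations are added, which are easy to check and do not change what is derivable. For infinitely many $n$, we construct a list of $O(n)$ statements on $n$ elements, and a consequence which can then be proved with $O(n)$ graphical operations. Every proof of it by the axioms, or by Shachter's original operations, takes $2^{\Omega(\sqrt n)}$ steps. For the enlarged system this is nearly the largest possible gap, since a proof with $N$ operations can always be translated into $N^2 2^{O(\sqrt{n\log n})}$ applications of the axioms. Either new operation without the other saves only a polynomial factor.

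## 1. INTRODUCTION

Qualitative reasoning about conditional independence usually rests on four axioms: symmetry, decomposition, weak union, and contraction [Dawid, 1979; Pearl, 1988]. They are now often called the semigraphoid axioms. Following Shachter [1991], we call them the graphoid axioms. Shachter replaced them by node deletion and graph combination on a collection of undirected graphs, and remarked that both methods have exponential complexity. However, one graph can display exponentially many statements, so a graphical proof might be far shorter than any axiomatic one.

This paper shows that the original operations save only a polynomial factor, and that two small additions save much more. The *graph sum* is a symmetric form of graph combination which keeps the structure of both graphs. *Case analysis* redraws, in one graph, statements already displayed in two. The main result is a list of $O(n)$ statements on $n$ elements with a consequence that takes $O(n)$ operations in the enlarged system, but more than $2^{\sqrt{n/2}-5}$ contractions from the axioms. We also prove that both additions are needed for a superpolynomial gain, and that with these operations the exponent is optimal up to a factor $O(\sqrt{\log n})$.

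The closest earlier lower bound is due to Matúš [2002], who gave a set of statements on $n$ elements whose closure is reached only after $2^{n-2}-1$ recursive applications of the axioms. That result does not compare axiomatic with graphical proofs. The difficulty here is to force a long derivation while keeping a short graphical proof, and we know of no earlier separation of this kind. The graph sum comes from the classical decomposition of a Markov field along a complete separator [Lauritzen, 1996], and Kjærulff [1994] combines chain graphs in a similar way. Our lower bound is in the spirit of the bottleneck counting of Haken [1985].

Section 2 fixes the notation and Section 3 defines the graphical operations. Section 4 translates graphical proofs into axiomatic ones. Section 5 constructs the example, and Section 6 proves that it has no short axiomatic proof.

## 2. NOTATION AND BASIC CONCEPTS

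There is a finite set of $n\ge2$ **elements**. Juxtaposition denotes union and binds more tightly than set difference, and an element is identified with its singleton. A **statement** $I(A,C,B)$ consists of three disjoint sets: its **sides** $A$ and $B$, and its **conditioning set** $C$. Its **support** is $ABC$, and it **mentions** the elements of its support. It is **trivial** if a side is empty. The **restriction** of $\sigma=I(A,C,B)$ to a set $S$ is $\sigma|S=I(A\cap S,C\cap S,B\cap S)$.

The **graphoid axioms** are:

**Symmetry:** $I(X,Z,Y)\Rightarrow I(Y,Z,X)$;

**Decomposition:** $I(X,Z,YW)\Rightarrow I(X,Z,Y)$;

**Weak Union:** $I(X,Z,YW)\Rightarrow I(X,ZY,W)$;

**Contraction:** $I(X,Z,Y)$ and $I(X,ZY,W)\Rightarrow I(X,Z,YW)$.

The last is called a contraction **at** $Z$, with **first antecedent** $I(X,Z,Y)$ and **second antecedent** $I(X,ZY,W)$. If $X$, $Y$, or $W$ is empty, the conclusion is trivial or repeats an antecedent. We therefore take these sets to be nonempty when checking closure under contraction.

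A statement $I(A',C',B')$ is a **weakening** of $I(A,C,B)$ if, possibly after exchanging $A$ and $B$, we have $A'\subseteq A$, $B'\subseteq B$, and $C\subseteq C'\subseteq ABC$. The first three axioms produce exactly the weakenings, each in a bounded number of steps.

An **axiomatic derivation** is a sequence of statements, each of which is a premise, is trivial, or follows from earlier ones by weakening or contraction. Statements may be reused. The **cost** is the number of contractions. The least cost and the least number of applications of the axioms agree up to constant factors and an additive constant.

## 3. OPERATIONS ON MULTIPLE UNDIRECTED GRAPHS

The nodes of a graph $G$ are distinct elements, and their set is $V(G)$. A statement $I(A,C,B)$ with support in $V(G)$ is a **separation** of $G$ if every path from $A$ to $B$ meets $C$. It is **saturated** if its support is $V(G)$. Every separation extends to a saturated one with the same conditioning set, by assigning each component of $G-C$ to a side.

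A **multiple undirected graph** (MUG) is a set of graphs. It **satisfies** their separations and the trivial statements. The premises of a derivation are the statements satisfied by an input MUG. A list of statements is entered by drawing, for each $I(A,C,B)$, the graph on $ABC$ with all arcs except those between $A$ and $B$. The nontrivial separations of this graph are just the nontrivial weakenings of the statement. Complete graphs carry no information, and we regard them as part of every input.

Each operation adds a graph to the MUG. Shachter [1991] uses the following three.

**Arc addition:** Copy a graph and add any arcs.

**Node deletion:** Copy a graph, connect all neighbors of one node, and remove that node.

**Graph combination:** Given a satisfied statement $I(X,Z,Y)$ and a graph on $XZ$, copy the graph, add the nodes $Y$, and make $YZ$ complete.

We add two more.

**Graph sum:** Given a satisfied statement $I(X,Z,Y)$, a graph $G$ on $XZ$, and a graph $H$ on $YZ$, form $G\cup H$ and make $Z$ complete.

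**Case analysis:** Let $F$ have an arc $uv$ such that every other node is adjacent to $u$ or $v$. Given graphs $G$ and $H$ on $V(F)$ with $G-u=F-u$ and $H-v=F-v$, add $F$.

In a graph sum, $I(X,Z,Y)$ is called the **side statement**. Graph combination is the sum in which $H$ is complete, and it is counted among the sums.

A **redrawing** is the addition of any graph whose separations are all satisfied already. Arc addition and node deletion are redrawings, because each separation of the new graph is a separation of the graph copied. Case analysis is also a redrawing. Indeed, $F-C$ is connected unless $C$ contains $u$ or $v$, and in those cases it equals $G-C$ or $H-C$. All five operations can be checked in polynomial time.

A **graphical derivation** of a statement is a sequence of operations after which the MUG satisfies it. An axiomatic derivation of cost $N$ yields a graphical one with $N$ combinations and some node deletions, as in [Shachter, 1991]. For each contraction, take a graph displaying the first antecedent, delete the nodes outside its support, and combine using the second antecedent.

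## 4. TRANSLATION INTO THE GRAPHOID AXIOMS

This section bounds the cost of the opposite translation. In particular, it shows that the new operations derive only consequences of the axioms.

**Lemma 1.** Let $F$ be the sum of $G$ and $H$, and let $\tau$ be a saturated separation of $F$. Then $\tau|V(G)$ and $\tau|V(H)$ are separations of $G$ and $H$. Together with the side statement they yield $\tau$ with three contractions. If $H$ is complete, one contraction suffices and $\tau|V(H)$ is not used.

**Proof:** The first claim holds because $G$ and $H$ are subgraphs of $F$. Write $\tau=I(A,C,B)$, and let $I(X,Z,Y)$ be the side statement. Since $Z$ is complete in $F$, it misses one side, say $B$. Put $B_X=B\cap X$ and $B_Y=B\cap Y$.

The side statement weakens to $I(B_X,AC\setminus Y,Y)$. Contraction with $\tau|V(G)$ gives $I(B_X,C\setminus Y,AY)$, which weakens to $I(A,CB_Y,B_X)$. In the same way $\tau|V(H)$ gives $I(B_Y,C\setminus X,AX)$, which weakens to $I(A,C,B_Y)$. A third contraction gives $\tau$.

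If $H$ is complete, name the sides so that $B$ misses $YZ$. Then $B_Y$ is empty, and the first contraction suffices. Q. E. D.

For $K\subseteq V(G)$, let $\partial K$ be the set of nodes outside $K$ with a neighbor in $K$. The **boundary statement** of $K$ in $G$ is the separation $I(K,\partial K,V(G)\setminus K\,\partial K)$.

**Lemma 2.** Let $\tau=I(A,C,B)$ be a saturated separation of $G$, and let $C\subseteq S\subseteq V(G)$. Then $\tau$ follows with at most $n$ contractions from $\tau|S$ and the boundary statements in $G$ of the components of $G-S$.

**Proof:** Start from $\tau|S$ and add the components one at a time. A component $K$ lies in one side, say $B$, and $\partial K\subseteq C\cup(B\cap S)$. If $I(A',C,B')$ has been reached, the boundary statement weakens to $I(A',CB',K)$. Contraction gives $I(A',C,B'K)$. Q. E. D.

Let $F_1,\dots,F_N$ be the graphs produced by the sums of a graphical derivation, in order. A satisfied statement has **rank** 0 if it is trivial or a premise. Otherwise its rank is the least $t$ for which it is a separation of $F_t$. Redrawings add no statements, so everything satisfied before $F_t$ is drawn has rank less than $t$.

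**Theorem 1.** A graphical derivation consisting of $N$ graph combinations and any redrawings can be replaced by an axiomatic derivation of cost at most $N(N+1)/2$.

**Proof:** By Lemma 1, a statement of rank $t>0$ follows with one contraction from the $t$-th side statement and one statement of lower rank. Once the first $t$ side statements are available, it therefore costs at most $t$. Derive the side statements in order, and then the conclusion. The total is at most $0+1+\dots+(N-1)+N$. Q. E. D.

With general sums this recursion branches, and following it directly could take exponentially many steps. The branching can be controlled because two nonadjacent nodes of a sum never lie together in both summands.

**Theorem 2.** A graphical derivation consisting of $N$ graph sums and any node deletions and arc additions can be replaced by an axiomatic derivation of cost $O(n^8N)$.

**Proof:** The *parents* of a graph are its two summands, or the graph from which it was copied. Input graphs have none. A separation whose support lies in a parent is a separation of that parent.

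Let $u,v$ be nonadjacent nodes of $F_t$. Starting at $F_t$, pass to a parent containing both $u$ and $v$ for as long as possible. The two nodes remain nonadjacent, so the choice is always unique. Call the resulting sequence of graphs the *trail* of $(t,u,v)$.

The *survivors* at a graph on the trail are the nodes common to it and all preceding graphs of the trail. A sum on the trail is a *fork* if its set $S$ of survivors lies in neither parent. The set of survivors shrinks after each fork, so a trail has at most $n$ forks. For each fork and each of its parents $G$, call the boundary statements in $G$ of the components of $G-S$ *basic*. There are $O(n^4N)$ basic statements in all.

We claim that a saturated separation $\sigma$ of $F_t$ costs $O(n^4)$, given the side statements and basic statements of rank less than $t$. We use a recursive procedure. Its arguments are a graph $F$ and a set $S\subseteq V(F)\cap V(F_t)$ such that $\sigma|S$ is a separation of $F$, and it derives $\sigma|S$. The first call has $F=F_t$ and $S=V(F_t)$.

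1. If $\sigma|S$ is trivial or $F$ is an input graph, stop.
2. If $S$ lies in a parent $G$, call the procedure on $(G,S)$.
3. Otherwise $F$ is a sum. Extend $\sigma|S$ to a saturated separation $\tau$ of $F$ with the same conditioning set. For each parent $G$, call the procedure on $(G,S\cap V(G))$, and obtain $\tau|V(G)$ by Lemma 2. Then obtain $\tau$ by Lemma 1.

The calls in case 3 are legitimate because the conditioning set of $\tau$ lies in $S$.

Consider a call in case 3, and choose $u$ and $v$ on opposite sides of $\sigma|S$. The calls leading to it follow the trail of $(t,u,v)$, and $F$ is a fork of that trail with survivors $S$. Hence the boundary statements used are basic, and there are $O(n^3)$ such calls. Each performs at most $2n+3$ contractions itself, which proves the claim.

Now derive all basic statements, all side statements, and the conclusion in order of rank. Q. E. D.

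Case analysis destroys the uniqueness of trails, but a weaker bound remains.

**Theorem 3.** A graphical derivation consisting of $N$ graph sums and any redrawings can be replaced by an axiomatic derivation of cost at most $N^2\,2^{O(\sqrt{n\log n})}$.

**Proof:** Fix an integer $d\ge1$. Consider a sum of $G$ and $H$ with side statement $I(X,Z,Y)$. For every $S\subseteq X$ with $|S|\le d$, take the components of the subgraph of $G$ induced on $X\setminus S$, and call their boundary statements in $G$ *basic*. Do the same for $H$ and $Y$. Over all sums there are at most $2Nn(n+1)^d$ basic statements.

To derive a statement of rank $t>0$, extend it to a saturated separation $\tau=I(A,C,B)$ of $F_t$ with the same conditioning set, named so that $B\cap Z=\emptyset$. Apply Lemma 1. If $|C\cap X|\le d$, then $B\cap X$ is a union of components whose boundary statements are basic. Lemma 2, with $S=V(G)\setminus B$, then gives $\tau|V(G)$ from basic statements and a trivial one. Otherwise derive $\tau|V(G)$ recursively. Treat $H$ in the same way.

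The rank decreases along the recursion, so a branch has at most $N$ calls of positive rank. The conditioning set never grows. A call makes two recursive calls only when $|C\cap X|>d$ and $|C\cap Y|>d$. Both new conditioning sets, $C\setminus Y$ and $C\setminus X$, are then smaller by more than $d$. This happens at most $n/d$ times on a branch. There are thus at most $N2^{n/d}$ calls of positive rank, each with at most $2n+3$ contractions.

Deriving the basic statements, the side statements, and the conclusion in order of rank costs
$$O\big(N^2n^2(n+1)^d\,2^{n/d}\big).$$
Take $d=\lceil\sqrt{n/\log n}\,\rceil$. Q. E. D.

## 5. AN EXAMPLE WITH A SHORT GRAPHICAL PROOF

The main result shows that Theorem 3 is close to the truth.

**Theorem 4.** For every $k\ge1$ there are a list $\Sigma$ of fewer than $5n/2$ statements on $n=2k^2+20k+16$ elements, and a statement $\sigma$, with the following properties.

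(a) There is a graphical derivation of $\sigma$ from $\Sigma$ with $O(n)$ arc additions, node deletions, graph sums, and case analyses.

(b) Every axiomatic derivation of $\sigma$ from $\Sigma$ has cost at least $2^k>2^{\sqrt{n/2}-5}$.

(c) Every graphical derivation of $\sigma$ from $\Sigma$ using only arc additions, node deletions, and graph sums has $\Omega(2^k/n^8)$ sums. In particular, this holds for Shachter's method.

Part (a) is proved in this section and part (b) in the next. Part (c) follows from (b) and Theorem 2.

### 5.1 LADDERS

A **rung** is a pair of elements, its **left end** and its **right end**. Different rungs are disjoint. Let $P$ be a set of rungs and $\Gamma$ a set of further elements. The **ladder** $\Lambda(P;\Gamma)$ is the graph on $\Gamma$ and the ends of the rungs in $P$ which has every arc except those joining the left end of one rung of $P$ to the right end of another.

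In a nontrivial separation of a ladder, the conditioning set contains $\Gamma$ and at least one end of each rung. A rung can therefore store one bit, according to which end is conditioned on.

### 5.2 COPY STEPS AND JOIN STEPS

The example is assembled from steps of two kinds. A step starts from ladders $\Lambda(P_0\cup Q;\Gamma)$ and $\Lambda(P_1\cup Q;\Gamma)$, where $Q$ is disjoint from $P_0$ and $P_1$, and introduces a new rung $(l,r)$. Write $L_i,R_i$ for the sets of left and right ends of $P_i$, and $L',R'$ for those of $Q$. Every step contributes four premises:

$$I(r,\ \Gamma R_0R',\ L_0),\tag{1}$$
$$I(lL',\ \Gamma L_0R'r,\ R_0),\tag{2}$$
$$I(l,\ \Gamma L_1L',\ R_1),\tag{3}$$
$$I(rR',\ \Gamma R_1L'l,\ L_1).\tag{4}$$

In a **copy step**, $P_0=P_1$, and the result is
$$\Lambda(P_0\cup\{(l,r)\};\ \Gamma L'R').$$

In a **join step**, $P_0$ and $P_1$ are disjoint. There is a fifth premise,
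$$I(L_0R_0,\ \Gamma L'R'lr,\ L_1R_1),\tag{5}$$
and the result is
$$\Lambda(P_0\cup P_1;\ \Gamma L'R'lr).$$

Both steps are unchanged by the **mirror symmetry** which exchanges left with right and 0 with 1.

**Lemma 3.** If $|Q|\le2$, the result of a step can be drawn from its starting ladders and premises with a bounded number of operations.

**Proof:** In $\Lambda(P_0\cup Q;\Gamma)$, join $R'$ to every node and delete the nodes of $L'$. Their neighborhoods are complete, so this gives $\Lambda(P_0;\Gamma R')$. Combine using (1) and join $r$ to every node, which gives $\Lambda(P_0;\Gamma R'r)$. Combine using (2) and join $L'$ to every node. The resulting graph $G$ is $\Lambda(P_0;\Gamma L'R'r)$ together with a node $l$ adjacent to everything outside $R_0$.

By mirror symmetry, (3) and (4) give a graph $H$ consisting of $\Lambda(P_1;\Gamma L'R'l)$ and a node $r$ adjacent to everything outside $L_1$.

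In a copy step, the desired ladder $F$ satisfies $G-r=F-r$ and $H-l=F-l$. It has the arc $lr$, and every other node is adjacent to $l$ or $r$. Case analysis gives $F$.

In a join step, add arcs to $G$ and $H$ to obtain $\Lambda(P_0;\Gamma L'R'lr)$ and $\Lambda(P_1;\Gamma L'R'lr)$. Their sum along (5) is a spanning subgraph of the desired ladder, so an arc addition finishes the step. Q. E. D.

### 5.3 THE CONSTRUCTION

For each **level** $i=0,\dots,k$, take two sets of rungs $S_i^0$ and $S_i^1$. Each has one rung in each of the **columns** $1,\dots,i+4$, and all these rungs are distinct. We draw ladders
$$\Lambda_i=\Lambda(S_i^0\cup S_i^1;\ \Gamma_i)$$
for $i=k,k-1,\dots,0$, where $\Gamma_k=\emptyset$.

*The initial steps.* Number the $h=2(k+4)$ rungs of level $k$ so that the last two are in columns 1 and 3. The ladder on the first rung is a complete graph. Add the other rungs in order by copy steps with $Q=\emptyset$ and $\Gamma=\emptyset$. This gives $\Lambda_k$.

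*From level $i$ to level $i-1$.* For each $b\in\{0,1\}$, start from $\Lambda_i$ and perform $i+3$ copy steps. In the $j$-th of them, $Q$ consists of the two rungs of level $i$ in column $j$, and $P_0=P_1$ consists of all other rungs of the current ladder. The new rung is the member of $S_{i-1}^b$ in column $j$.

These two sequences end in ladders $\Lambda(S_{i-1}^b\cup Q;\Gamma)$ with the same $\Gamma$, where $Q$ now consists of the two rungs of level $i$ in column $i+4$. Apply a join step with $P_b=S_{i-1}^b$ and one extra new rung. Its result is $\Lambda_{i-1}$, and this defines $\Gamma_{i-1}$.

Let $\Sigma$ be the list of premises of all the steps. The number of rungs is
$$k+\sum_{i=0}^k2(i+4)=k^2+10k+8=n/2,$$
and there is one step for every rung but the first. Thus $|\Sigma|<5n/2$.

A **word** is a sequence $\alpha\in\{0,1\}^{k+4}$ beginning with $0011$. There are $2^k$ words. For a ladder $\Lambda=\Lambda(P;\Gamma)$ produced by a step, define a saturated separation $\sigma_\alpha(\Lambda)=I(A,C,B)$ as follows:

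- $A$ contains the left ends of the rungs of $P$ in columns $j$ with $\alpha_j=0$;
- $B$ contains the right ends of the rungs of $P$ in columns $j$ with $\alpha_j=1$;
- $C$ contains all other nodes.

The ladder $\Lambda_0$ has only four columns, so $\sigma=\sigma_\alpha(\Lambda_0)$ does not depend on $\alpha$. This is the statement of Theorem 4, and Lemma 3 proves part (a).

The idea behind part (b) is seen by reading the construction backwards. A copy step forces the bit in its new rung to be written into both rungs of $Q$. A join step creates two obligations, each of which keeps one copy of the bits written so far. One appends the bit 0 and the other appends the bit 1. The number of obligations doubles at each level, while a ladder displays all of them at once.

## 6. THE LOWER BOUND

We must exclude every axiomatic derivation, including those which ignore the ladders. A **model** over $V$ is a set of statements on $V$ which contains the trivial statements and is closed under weakening. It is **closed at** $Z$ if it is closed under all contractions at $Z$.

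For each word we build a model which contains $\Sigma$ and omits $\sigma$. It will be closed at every set outside a certain family, and the families for different words will be disjoint. A derivation must then use a separate contraction for each word.

### 6.1 ADDING ONE ELEMENT

The first lemma adapts the familiar argument for adding a last node to a directed graph [Verma and Pearl, 1988]. What matters here is that it keeps track of the set at which a contraction takes place.

Let $\mathcal D$ be a model over $V$, let $D,E\subseteq V$ be disjoint, and let $r\notin V$. For disjoint $X,Z,Y\subseteq DEr$, write $X\rhd_ZY$ if
$$X\subseteq D\quad\text{and}\quad I(X,\ Z\setminus r,\ YE\setminus Zr)\in\mathcal D.$$
The **extension** of $\mathcal D$ by $I(r,E,D)$ consists of $\mathcal D$, the trivial statements on $Vr$, and all statements $I(X,Z,Y)$ with $X\rhd_ZY$ or $Y\rhd_ZX$.

**Lemma 4.** The extension is a model over $Vr$ containing $I(r,E,D)$. Its statements on $V$ are exactly those of $\mathcal D$. It is closed at $Z$ whenever $\mathcal D$ is closed at $Z\setminus r$.

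**Proof:** Weakening a statement with $X\rhd_ZY$ weakens the member of $\mathcal D$ which witnesses it, so the extension is a model. We have $D\rhd_Er$, with a trivial witness. By decomposition, the restriction to $V$ of any member of the extension lies in $\mathcal D$. This proves the first two claims.

Let $I(X,Z,Y)$ and $I(X,ZY,W)$ be in the extension, and put $Z'=Z\setminus r$. If $r\notin XYZW$, both are in $\mathcal D$ and we are done. Otherwise $XYZW\subseteq DEr$, and either $X\rhd_{ZY}W$ or $W\rhd_{ZY}X$.

If $X\rhd_{ZY}W$, contract $I(X,Z',Y\setminus r)\in\mathcal D$ with the witness. This gives $X\rhd_ZYW$.

If $W\rhd_{ZY}X$, then $r\notin W$, so the first antecedent mentions $r$. There are two cases.

- Suppose $Y\rhd_ZX$. Then $Y\subseteq D$, so both witnesses have the side $XE\setminus Zr$. Contracting them gives $YW\rhd_ZX$.
- Suppose $X\rhd_ZY$. Then $X\subseteq D$, so the witness of $W\rhd_{ZY}X$ weakens to $I(X,ZYE\setminus r,W)$. Contracting the witness of $X\rhd_ZY$ with this gives $X\rhd_ZYW$.

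Every contraction used in $\mathcal D$ was at $Z'$. Q. E. D.

### 6.2 ADDING ONE STEP

Consider a copy or join step. Let $\mathcal D$ be a model over a set $V$ which contains the nodes of the starting ladders, but not $l$ or $r$. Put
$$T_0=\Gamma L_0R_0R',\qquad T_1=\Gamma L_1R_1L',\qquad \Omega=T_0T_1lr.$$

Extend $\mathcal D$ by premise (1) and then by premise (3), and call the result $\mathcal L$. A nontrivial member of $\mathcal L$ which mentions $r$ has support in $T_0r$. One which mentions $l$ has support in $T_1l$.

The other premises are handled by **cuts**, each of which divides $\Omega$ into two parts. Whether a cut is **active** at a set $C\subseteq\Omega$ is defined as follows.

| Cut | Parts | Active at $C$ when |
|---|---|---|
| 0 | $R_0$ and the rest | $\Gamma R'r\subseteq C$ and $I(L_0\setminus C,\ C\cap T_0,\ R_0\setminus C)\in\mathcal D$ |
| 1 | $L_1$ and the rest | $\Gamma L'l\subseteq C$ and $I(L_1\setminus C,\ C\cap T_1,\ R_1\setminus C)\in\mathcal D$ |
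| 2 (join steps only) | $L_0R_0$ and the rest | $\Gamma L'R'lr\subseteq C$ |

Let $\mathcal C$ consist of the statements $I(A,C,B)$ on $\Omega$ for which every pair $a\in A$, $b\in B$ is split by some cut active at $C$. Define $\mathcal D^+=\mathcal L\cup\mathcal C$.

**Lemma 5.** The set $\mathcal D^+$ is a model over $Vlr$ containing the premises of the step. Its statements on $V$ are exactly those of $\mathcal D$. It is closed at $Z$ whenever $\mathcal D$ is closed at $Z\cap V$.

**Proof:** By weak union, an active cut stays active when $C$ grows. Hence $\mathcal C$ is closed under weakening. Premises (1) and (3) are in $\mathcal L$. Premises (2), (4), and (5) are in $\mathcal C$ by cuts 0, 1, and 2, respectively. Every nontrivial member of $\mathcal C$ conditions on $l$ or $r$. With Lemma 4, this proves the first two claims.

Now let $I(X,Z,Y)$ and $I(X,ZY,W)$ be in $\mathcal D^+$, where $\mathcal D$ is closed at $Z\cap V$. If both are in $\mathcal L$, apply Lemma 4. Three cases remain.

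*Case 1: both antecedents are in $\mathcal C$.* Some cut is active at $Z$. Given $x\in X$ and $w\in W$, we must find a cut active at $Z$ which splits them.

In a copy step, any cut active at a set $C$ divides $\Omega\setminus C$ into its left ends and its right ends. A cut active at $ZY$ splits $x$ and $w$, so any cut active at $Z$ does too.

In a join step, suppose first that cut 2 is active at $Z$. We are done unless $x$ and $w$ lie in the same set $L_iR_i$. Only cut $i$ can split a pair in this set, so it splits $x$ and $w$ and is active at $ZY$. If $Y$ misses $L_iR_i$, the conditions for cut $i$ at $Z$ and at $ZY$ coincide. If $Y$ contains some $y\in L_iR_i$, then $x$ and $y$ are split at $Z$, necessarily by cut $i$. Either way cut $i$ is active at $Z$.

Suppose next that cut 2 is not active at $Z$. Then cuts 0 and 1 are not both active there, and by mirror symmetry we may assume that only cut 0 is. Thus $X\subseteq R_0$ or $Y\subseteq R_0$. If $X\subseteq R_0$, then $w\notin R_0$, since no cut splits two members of $R_0$. If $Y\subseteq R_0$, then cut 0 is still the only active cut at $ZY$. Either way cut 0 splits $x$ and $w$.

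*Case 2: the first antecedent is in $\mathcal C$ and the second is in $\mathcal L$.* By mirror symmetry assume $r\in Z$. The second antecedent then has support in $T_0r$, so $l\notin Z$ and only cut 0 is active at $Z$. One of $X,Y$ lies in $L_0$ and the other in $R_0$. Decomposing the statement that makes cut 0 active gives $X\rhd_ZY$ or $Y\rhd_ZX$ in the extension by (1). Thus both antecedents are in $\mathcal L$.

*Case 3: the first antecedent is in $\mathcal L$ and the second is in $\mathcal C$.* By mirror symmetry assume $r\in ZY$. Then $XYZ\subseteq T_0r$, and only cut 0 is active at $ZY$. If $W\subseteq T_0$, the argument of Case 2 puts the second antecedent in $\mathcal L$, and we are done.

Otherwise $W\not\subseteq R_0$, so $X\subseteq R_0$ and $W\cap R_0=\emptyset$. The first antecedent mentions $r$, and $X\not\subseteq L_0$, so $Y\rhd_ZX$ in the extension by (1). Hence $Y\subseteq L_0$, $\Gamma R'r\subseteq Z$, and
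$$I(R_0\setminus Z,\ Z\setminus r,\ Y)\in\mathcal D.$$
Since cut 0 is active at $ZY$, also
$$I(R_0\setminus Z,\ ZY\setminus r,\ L_0\setminus ZY)\in\mathcal D.$$
Contraction at $Z\setminus r=Z\cap V$ shows that cut 0 is active at $Z$. It splits $X$ from $YW$, so the conclusion is in $\mathcal C$. Q. E. D.

Fix a word $\alpha$. A model **rejects** a ladder $\Lambda$ if, for every column $j$, it omits the statement obtained from $\sigma_\alpha(\Lambda)$ by removing the elements of column $j$ from the two sides. Such a model also omits $\sigma_\alpha(\Lambda)$. By Lemma 5, a ladder once rejected remains rejected after further steps.

**Lemma 6.** For any step after the initial ones, if $\mathcal D$ rejects the starting ladders, then $\mathcal D^+$ rejects the result.

**Proof:** Let $j$ be the column of $Q$. We treat $\alpha_j=0$, since the other case is its mirror image. Let $\Lambda$ be the result, and let $C$ be the conditioning set of $\sigma_\alpha(\Lambda)$.

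The set $C$ contains $r$ and the nonempty set $L'$, which is disjoint from $T_0$. Therefore $\mathcal L$ has no nontrivial member with conditioning set $C$. Moreover,
$$I(L_0\setminus C,\ C\cap T_0,\ R_0\setminus C)$$
is exactly $\sigma_\alpha(\Lambda(P_0\cup Q;\Gamma))$ with column $j$ removed from its sides. It is not in $\mathcal D$, so cut 0 is not active at $C$.

In a copy step, the new rung is in column $j$, so $l\notin C$ and cut 1 is not active either. Thus $\mathcal D^+$ has no nontrivial member with conditioning set $C$. The ladder $\Lambda$ has rungs in each of the first four columns, and $\alpha$ begins with $0011$. Removing one column therefore leaves both sides nonempty, so $\Lambda$ is rejected.

In a join step, $P_0$ has rungs in each of the first four columns. After one column is removed, one side still meets $L_0$ and the other still meets $R_0$. Only cut 0 splits such a pair, so the statement is not in $\mathcal D^+$. Q. E. D.

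### 6.3 COUNTING THE CONTRACTIONS

It remains to choose models for the initial steps. Let $V^*$ be the node set of $\Lambda_k$, with its rungs numbered $1,\dots,h$ as in Section 5.3. Let $C_\alpha$ be the conditioning set of $\sigma_\alpha(\Lambda_k)$. It contains exactly one end of each rung. Define
$$\mathcal E_\alpha=\{Z\subseteq C_\alpha:\ Z\text{ meets each of the rungs }1,\dots,h-1\}.$$
Two different words differ in some column beyond the fourth, whose rungs are among the first $h-2$. The families $\mathcal E_\alpha$ are therefore pairwise disjoint.

**Lemma 7.** For each word $\alpha$ there is a model over $V^*$ which contains the premises of the initial steps, rejects $\Lambda_k$, and is closed at every $Z\notin\mathcal E_\alpha$.

**Proof:** Consider the nontrivial statements on $V^*$ with one side consisting of left ends and the other of right ends. For such a statement, let $p$ be the largest number of a rung whose left end it mentions, and let $q$ be the same for right ends. Let $\mathcal S$ consist of the trivial statements and those of the statements just described whose conditioning set meets every rung numbered at most $\min(p,q)$.

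This is a model, since weakening shrinks the support and enlarges the conditioning set. It contains the premises of the initial steps, which for $2\le j\le h$ are
$$I(r_j,\ r_1\cdots r_{j-1},\ l_1\cdots l_{j-1}),\qquad I(l_j,\ l_1\cdots l_{j-1}r_j,\ r_1\cdots r_{j-1}),$$
and their mirror images.

The model $\mathcal S$ is closed under all contractions. Suppose that $X$ consists of left ends, so that $Y$ and $W$ consist of right ends. Let the first antecedent have numbers $(p,q)$. The second antecedent and the conclusion then have numbers $(p,q')$ for some $q'\ge q$. Each rung numbered at most $\min(p,q')$ meets $ZY$. If it meets $Y$, its number is also at most $q$, so it meets $Z$. Hence the conclusion is in $\mathcal S$. The other case is the mirror image.

Obtain $\mathcal D_\alpha$ from $\mathcal S$ by removing the nontrivial statements $I(A,C,B)$ with
$$C\subseteq C_\alpha\subseteq ABC.$$
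If a weakening of a statement is removed, so is the statement. Thus $\mathcal D_\alpha$ is a model. It has no nontrivial member with conditioning set $C_\alpha$, so it rejects $\Lambda_k$.

No initial premise is removed. One whose support contains $C_\alpha$ must have $j=h$. It then conditions on all left ends, or all right ends, of the first $h-1$ rungs, whereas $C_\alpha$ omits at least four ends of each kind.

Finally, suppose that a contraction at $Z$ leads out of $\mathcal D_\alpha$. Its conclusion is a removed member of $\mathcal S$, so $Z\subseteq C_\alpha$ and the support contains $C_\alpha$. The last two rungs are in columns 1 and 3, so $C_\alpha$ contains the right end of one and the left end of the other. The conclusion therefore has $\min(p,q)\ge h-1$, which gives $Z\in\mathcal E_\alpha$. Q. E. D.

**Proof of Theorem 4(b):** Fix a word $\alpha$. Start with the model of Lemma 7, and apply $\mathcal D\mapsto\mathcal D^+$ for each remaining step in order. By Lemma 5, the final model contains $\Sigma$ and is closed at every $Z$ with $Z\cap V^*\notin\mathcal E_\alpha$. By Lemma 6 it rejects $\Lambda_0$, so it omits $\sigma$.

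In any axiomatic derivation of $\sigma$, consider the first statement outside this model. It must come from a contraction at a set $Z$ with $Z\cap V^*\in\mathcal E_\alpha$. The $2^k$ families $\mathcal E_\alpha$ are disjoint, so the derivation has at least $2^k$ contractions. Since $n/2=(k+5)^2-17$, we have $k>\sqrt{n/2}-5$. Q. E. D.

## 7. CONCLUSIONS

Shachter's operations and the graphoid axioms prove the same statements, with proofs of polynomially related length. This remains true if either graph sum or case analysis is added. When both are added, a graphical proof with $O(n)$ operations can replace $2^{\Omega(\sqrt n)}$ unavoidable contractions, even though the input is a short list of statements. By Theorems 3 and 4, the worst axiomatic cost of a statement with a polynomial-length proof in the enlarged system is $2^{n^{1/2+o(1)}}$. No further way of redrawing statements already satisfied can raise the exponent $1/2$.

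A factor of $\sqrt{\log n}$ remains between the exponents in Theorems 3 and 4. Also, the lower bound concerns the four graphoid axioms only. It makes no claim about systems which include the intersection axiom or other properties of probabilistic independence.
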